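\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\title{Short proofs for root finding in random nearest neighbor trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random nearest neighbor tree is grown by dropping uniform points on the
$d$-dimensional torus and joining each to the closest earlier one.
Brandenberger, Marcussen, Mossel and Sudan bounded the number of vertices that
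must be listed, given the embedded tree without arrival times, to catch the
root with probability $1-\e$. We give short, self-contained proofs of both of
their main theorems.

One observation about Prim's algorithm shows that a list of $K$ vertices misses
the root with probability at least $1/(K+1)!$, in every dimension. For $d=1$,
an upper bound of the matching order $\log(1/\e)/\log\log(1/\e)$ follows from
the volume of a simplex. For $d\ge2$, a subpolynomial upper bound follows from
deleting very short edges and applying one packing estimate. This last
algorithm needs only the edge lengths.
\end{abstract}

\maketitle

\section{Introduction}

A network that has grown one vertex at a time carries traces of the order in
which it was built. Recovering that order from a single snapshot is the subject
of \emph{network archaeology} \cite{NK11}, and its most basic task is to locate
the first vertex. Brandenberger, Marcussen, Mossel and Sudan \cite{BMMS24}
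brought this task to geometric networks, with two theorems on the random
nearest neighbor tree: a tight bound on the circle, and a pair of bounds in
higher dimensions. The purpose of this paper is to prove both theorems by
simpler arguments.

\subsection*{Random nearest neighbor model}
Let $x_1,x_2,\dots$ be independent uniform points of the torus
$\T^d=\R^d/\mathbf{Z}^d$, and let $\dist$ be the metric it inherits from the
Euclidean one. For each $i\ge2$, join $x_i$ to its \emph{parent}, the closest
of $x_1,\dots,x_{i-1}$. The resulting tree $T_n$ on $x_1,\dots,x_n$ is the
\emph{$d$-NN tree}, and $x_1$ is its \emph{root}. Almost surely the distances
between pairs of points are positive and distinct, and we assume this
throughout.

\subsection*{Network archaeology and root finding}
Write $T_n^\circ$ for the points and edges of $T_n$ with the arrival times
erased. Following \cite{BDL17,BMMS24}, we look for a short list of vertices of
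$T_n^\circ$ that is likely to contain the root.

\begin{defn}\label{def:root}
Let $\e\in(0,1)$. An \emph{embedded} root finding algorithm sees the adjacency
matrix of $T_n^\circ$ and the positions of the vertices. A \emph{metric} one
sees only the adjacency matrix and the edge lengths. Either kind returns a
\emph{confidence set} $H(\e,n)$ of vertices such that
\[
  \liminf_{n\to\infty}\P\{x_1\in H(\e,n)\}\ge1-\e .
\]
The algorithm has \emph{size} $K=K(\e,d)$ if $|H(\e,n)|\le K$ always holds, for
every $n$.
\end{defn}

Positions determine lengths, so a metric algorithm is also an embedded one.
From now on we abbreviate
\[
  L=\log(1/\e).
\]
The first theorem says that the optimal size on the circle has order
$L/\log L$.

\begin{thm}\label{thm:1d}
Let $d=1$ and let $\e$ be sufficiently small. There is an $O(n^2)$-time
embedded root finding algorithm whose size $K$ satisfies $K\log K\le3L$ and
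which succeeds with probability at least $1-\e$ for every $n$. Conversely, the
size $K$ of any embedded root finding algorithm, efficient or not, satisfies
$K\log K>L/2$.
\end{thm}

This is \cite[Theorem~1.1]{BMMS24}, with constants $c_1=3$ and $c_2=1/2$. The
second theorem covers all other dimensions.

\begin{thm}\label{thm:higher}
Fix $d\ge2$ and let $\e$ be sufficiently small. There is an $O(n^2)$-time
metric root finding algorithm of size at most
\begin{equation}\label{eq:main}
  \exp\bigl(3\sqrt{L\log L}\bigr)\le\exp\Bigl(\frac{L}{\log L}+d\log L\Bigr)
\end{equation}
which succeeds with probability at least $1-\e$ for every $n$. Conversely, the
size $K$ of any embedded root finding algorithm, efficient or not, satisfies
$K\log(Kd^{-1/d})>L/2$.
\end{thm}

This implies \cite[Theorem~1.2]{BMMS24}, which gives an embedded algorithm
whose size is the right side of \eqref{eq:main}, and a lower bound with $cL/d$
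in place of $L/2$. As in \cite[Section~5.2]{BMMS24}, how small $\e$ must be for
the upper bound depends on $d$. For metric algorithms, the size obtained in
\cite{BMMS24} is $2^d/\e$.

\subsection{Challenges and proof ideas}
Each of the three parts of the proof removes one difficulty from the original
argument.

A lower bound requires histories that have different roots but leave the same
tree. In \cite{BMMS24} these come from explicit families of paths, one for
$d=1$ and one for $d\ge2$. For each family one checks its edges, computes its
probability and compares posteriors, and then passes to larger $n$ by
monotonicity. We need no construction, because every point set already has such
histories. If the points arrive in the order in which Prim's algorithm visits
them, the nearest neighbor tree is the minimum spanning tree, wherever the
algorithm was started.

On the circle, the edges cover an arc, and the root lies on the path joining
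the two ends of that arc. The problem is to decide where on the path to look.
The algorithm of \cite{BMMS24} looks near edges longer than a threshold. This
calls for one estimate to show that such an edge comes early, and a second, on
sums of truncated exponentials, to show that none comes late. We look near the
midpoint of the arc. Once half the circle is covered, the covered part contains
the final midpoint, so only one event has to be estimated and there is no
threshold.

In higher dimensions we keep the plan of \cite{BMMS24}: the root is a few steps
from a long edge, and long edges are rare. The obstacle is that degrees grow
with $n$. In \cite{BMMS24} it is overcome by assigning a forbidden region to
each edge, discarding the subtrees that start in such regions, and bounding the
remaining degrees through angles and spherical codes. We just delete the very
short edges. The first few edges are unlikely to be among them, and the packing
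estimate that counts long edges also bounds the remaining degrees.

\subsection{Related work}
The confidence set formulation is due to Bubeck, Devroye and Lugosi
\cite{BDL17}, who treated uniform and preferential attachment. Proving a lower
bound by hiding the root among the first few vertices also goes back to them.
For uniform attachment the optimal size is now known to be
$\exp(\Theta(\sqrt L))$ \cite{AFKLT24}. Other work on combinatorial models
concerns inference from the posterior law of the history \cite{CX21}, noisy
observations \cite{DLM26}, and estimating arrival times \cite{BBJ26}.

The nearest neighbor tree was introduced by Steele \cite{Ste89}. Lichev and
Mitsche \cite{LM24} studied its degrees, height and local limit. The closest
work to ours is \cite{BMMS24}, and we know of no other proof of its theorems.
Several of our ingredients come from there: the path of uncovered vertices on
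the circle and the law of its increments, the search around long edges, and the
estimates on the lengths of the first edges. We reprove all of them.

Other ingredients are classical. Lemma~\ref{lem:prim} restates the correctness
of the Jarn\'ik--Prim algorithm \cite{Jar30,Pri57}. The separation of vertices
that arrive with long edges is the usual tool for analyzing greedy online
Steiner trees \cite{IW91,AA93}, and our count of children scale by scale is
close to the cubic nets of \cite{LM24}. What is new here, as far as we know, is
the use of Prim's order for a root finding lower bound, the midpoint rule, and
pruning by length in place of forbidden regions.

\subsection{Notation}
For $i\ge2$, let $r_i=\min_{j<i}\dist(x_i,x_j)$ be the length of the edge from
$x_i$ to its parent. Logarithms are natural unless a base is shown, and $|A|$
is the length of an arc $A$. Terms $o(1)$ refer to $\e\to0$ with $d$ fixed, and
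constants in $O_d(\cdot)$ depend only on $d$. In running times, an operation on
real numbers or the evaluation of an edge length costs one unit. Both
algorithms take $O(n)$ time once the adjacency matrix has been converted to
adjacency lists.

\subsection{Organization}
Section~\ref{sec:lower} proves the lower bounds of both theorems at once.
Sections~\ref{sec:1d} and~\ref{sec:higher} prove the upper bounds for $d=1$ and
$d\ge2$. These three sections are independent of one another.
Section~\ref{sec:open} lists open questions.

\section{Warm-up: A lower bound in every dimension}\label{sec:lower}

We begin with a deterministic fact: any point can be the root of the minimum
spanning tree.

\begin{lem}\label{lem:prim}
Let $S$ be a finite set of points with distinct pairwise distances, and let $M$
be a minimum spanning tree of $S$. For every $v\in S$ there is an arrival order
$\sigma_v$ of $S$ that starts with $v$ and whose nearest neighbor tree is $M$.
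\end{lem}

\begin{proof}
Start with $v$, and always continue with the unused point closest to the set of
used points. The edge $e$ that the new point receives is then the shortest one
between used and unused points. It belongs to $M$: otherwise the cycle in $M+e$
contains another edge between used and unused points, and exchanging that edge
for $e$ shortens $M$. So all $|S|-1$ edges drawn lie in $M$, and they form $M$.
\end{proof}

\begin{lem}\label{lem:lower}
Let $d\ge1$ and $n>K$. If a possibly randomized algorithm sees $T_n^\circ$ and
returns a set $H$ of at most $K$ vertices, then
\[
  \P\{x_1\notin H\}\ge\frac1{(K+1)!}.
\]
\end{lem}

\begin{proof}
Condition on the unordered set $S=\{x_1,\dots,x_{K+1}\}$, on
$x_{K+2},\dots,x_n$, and on the randomness of the algorithm. Only the order of
$S$ remains random, and it is uniform. The parents of $x_{K+2},\dots,x_n$ do
not depend on this order. By Lemma~\ref{lem:prim}, the orders $\sigma_v$ for
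$v\in S$ therefore all give the same $T_n^\circ$, and hence the same output.
This output omits some $v\in S$. With probability $1/(K+1)!$ the order is
$\sigma_v$, and then the root is $v$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:1d}
and~\ref{thm:higher}]
Let $\e<1/6$. By Lemma~\ref{lem:lower}, a root finding algorithm of size $K$
has $(K+1)!\ge1/\e>6$. Thus $K\ge3$, which gives $K+1\le(2K/3)^2$. Since
$d^{1/d}<3/2$ for every $d\ge1$,
\[
  L\le\log\bigl((K+1)!\bigr)\le K\log(K+1)\le2K\log(2K/3)
  <2K\log(Kd^{-1/d}).\qedhere
\]
\end{proof}

\begin{rem}
Lemma~\ref{lem:lower} uses nothing about the torus. It holds for i.i.d.\ points
in any metric space, provided that their pairwise distances are almost surely
distinct.
\end{rem}

\section{Tight bounds on the circle}\label{sec:1d}

In this section $d=1$. We describe how the tree spreads around the circle, and
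then complete the proof of Theorem~\ref{thm:1d}.

\subsection{Structure of the 1-NN tree}
Draw each edge as the shorter arc between its endpoints, and let
$A_t\subseteq\T^1$ be the union of the vertices and edges of $T_t$. The root,
and every vertex $x_t\notin A_{t-1}$, is called \emph{uncovered}. Let $\U_t$ be
the subgraph of $T_t$ induced by its uncovered vertices.

\begin{lem}\label{lem:arc}
The set $A_t$ is a closed arc with $|A_t|<1$, and $\U_t$ is a path that runs
along $A_t$ from one end to the other without turning back. If $x_t\in A_{t-1}$
then $A_t=A_{t-1}$. Otherwise $x_t$ attaches to the nearer end of $A_{t-1}$,
and $|A_t|=|A_{t-1}|+r_t$.
\end{lem}

\begin{proof}
We use induction, starting from the single point $A_1=\{x_1\}$. The edge from
$x_t$ to its parent passes through no earlier vertex, since such a vertex would
be closer than the parent. In particular it cannot pass through an end of
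$A_{t-1}$. So if $x_t\in A_{t-1}$, the edge stays inside $A_{t-1}$, and neither
the arc nor the path changes. If $x_t$ lies in the gap
$\T^1\setminus A_{t-1}$, the edge runs through the gap to its nearer end. It
prolongs both the arc and the path by $r_t$, which is at most half the length
of the gap.
\end{proof}

Let the process run forever. The gap always has positive length, so almost
surely there are infinitely many uncovered vertices. Let $\tau_k$ be the
arrival time of the $k$th one after the root.

\begin{lem}\label{lem:half}
For every $k\ge1$, we have $\P\{|A_{\tau_k}|<1/2\}\le2^k/k!$.
\end{lem}

\begin{proof}
Put $Y_j=r_{\tau_j}$, so that $|A_{\tau_k}|=Y_1+\dots+Y_k$. Given the process
up to the previous uncovered vertex, $x_{\tau_j}$ is uniform in a gap of length
$g=1-Y_1-\dots-Y_{j-1}$. Hence $Y_j$ is conditionally uniform on $(0,g/2)$,
with density $2/g$. On the simplex
\[
  \{y\in(0,\infty)^k: y_1+\dots+y_k<1/2\}
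\]
each of these gaps exceeds $1/2$, so the joint density of $(Y_1,\dots,Y_k)$ is
at most $4^k$. The simplex has volume $2^{-k}/k!$.
\end{proof}

\subsection{Algorithm and upper bound on the confidence set size}

\begin{alg}\label{alg:1d}
Let $k$ be the least positive integer with $2^k/k!\le\e$.

\noindent\textbf{Step 1: Find the middle.} Compute the arc $A_n$, its midpoint
$m$, and the path $\U_n$ between its ends. Let $v$ be a vertex of $\U_n$ that
is closest to $m$ along $A_n$.

\noindent\textbf{Step 2: Expand.} Return the vertices of $\U_n$ at graph
distance at most $k$ from $v$.
\end{alg}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:1d}]
\textsc{Correctness.} By Lemma~\ref{lem:half}, $|A_{\tau_k}|\ge1/2$ with
probability at least $1-\e$. Suppose that this holds, and let
$t=\min(n,\tau_k)$. The arc $A_t$ is either all of $A_n$ or a subarc with more
than half its length, so it contains $m$. Its ends are vertices of $\U_n$, so
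it also contains $v$. Uncovered vertices that arrive after time $t$ lie outside
$A_t$, and therefore $v\in\U_t$. The path $\U_t$ contains the root and has at
most $k$ edges, so the root is returned.

\textsc{Confidence set size.} Since $\U_n$ is a path, at most $K=2k+1$ vertices
are returned. Stirling's formula gives $k=(1+o(1))L/\log L$. Hence
$K\log K=(2+o(1))L$, which is at most $3L$ for small $\e$.

\textsc{Runtime.} Traverse the tree from any vertex, adding up the signed
displacements along the edges. All edges lie in $A_n$, so this unrolls $A_n$
onto an interval of $\R$. The vertices with the smallest and largest
coordinates are the ends of $A_n$, and the tree path between them is $\U_n$.
The search for $k$ may stop at $n$, as larger values give the same output. All
of this takes $O(n)$ time after the matrix is read.
\end{proof}

\section{Metric root finding in higher dimensions}\label{sec:higher}

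We now fix $d\ge2$ and complete the proof of Theorem~\ref{thm:higher}.

\subsection{Structural information}
The following deterministic estimate is the only geometry we need. Applied to
the whole torus it counts long edges, and applied near a vertex it bounds the
degree.

\begin{lem}\label{lem:packing}
A closed ball of radius $R$ in $\T^d$ contains at most $(1+2R/r)^d$ vertices
$x_i$ with $r_i\ge r$. Consequently, for $\ell,\delta\in(0,1)$:
\begin{enumerate}
\item[(i)] at most $N=(1+\sqrt d/\ell)^d$ edges of $T_n$ have length at least
$\ell$;
\item[(ii)] each vertex meets at most
$D=1+5^d\lceil\log_2(\sqrt d/\delta)\rceil$ edges of length at least $\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Two such vertices are at least $r$ apart, because the later one is at distance
at least $r$ from everything before it. Lift the center of the ball to
$z\in\R^d$, and lift each of these vertices to a point within distance $R$ of
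$z$. Lifting does not decrease distances. So the open balls of radius $r/2$
around the lifted vertices are disjoint, and they lie in the ball of radius
$R+r/2$ around $z$. Comparing volumes proves the first claim.

For (i), take $R=\sqrt d/2$, the diameter of $\T^d$. For (ii), the children
$x_i$ of a given vertex with $r\le r_i<2r$ lie within distance $2r$ of it, so
there are at most $5^d$ of them. Sum over $r=2^j\delta$ for
$0\le j<\lceil\log_2(\sqrt d/\delta)\rceil$, and add one for the parent.
\end{proof}

\subsection{Algorithm and upper bound on the confidence set size}

\begin{alg}\label{alg:higher}
Let $k=\lceil\sqrt{L/\log L}\,\rceil$, and define $\ell$ and $\delta$ by
\begin{equation}\label{eq:parameters}
  \bigl(k(2\ell)^d\bigr)^k=\e/2
  \qquad\text{and}\qquad
  k^2(2\delta)^d=\e/2 .
\end{equation}
If $n\le k$, return all vertices. Otherwise do the following.

\noindent\textbf{Step 1: Mark and prune.} Mark both endpoints of every edge of
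length at least $\ell$. Delete every edge shorter than $\delta$.

\noindent\textbf{Step 2: Expand.} Return the vertices at graph distance at most
$k$ from a marked vertex in the remaining forest.
\end{alg}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:higher}]
We may assume $n>k$, since otherwise the output contains the root and has at
most $k$ vertices.

\textsc{Correctness.} A ball of radius $r$ lies in a cube of side $2r$, so for
$2\le i\le k+1$,
\[
  \P\{r_i<r\mid x_1,\dots,x_{i-1}\}\le k(2r)^d .
\]
By \eqref{eq:parameters}, the $k$ edges of $T_{k+1}$ are all shorter than
$\ell$ with probability at most $\e/2$. By \eqref{eq:parameters} and a union
bound, at least one of them is shorter than $\delta$ with probability at most
$\e/2$. If neither event occurs, then $T_{k+1}$ contains a marked vertex and
survives the pruning. It has only $k$ edges, so the root is returned.

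\textsc{Confidence set size.} By Lemma~\ref{lem:packing}, at most $2N$ vertices
are marked and the forest has maximum degree at most $D$. Therefore
$|H(\e,n)|\le2N(D+1)^k$. From \eqref{eq:parameters} we have
$\ell^{-d}=2^dk(2/\e)^{1/k}$ and $\log(1/\delta)=O(L)$, which give
$N=O_d(ke^{L/k})$ and $D=O_d(L)$. Hence
\[
  \log|H(\e,n)|\le\frac Lk+k\log L+O_d(k)=(2+o(1))\sqrt{L\log L}.
\]
For small $\e$ this is at most $3\sqrt{L\log L}$, which in turn is at most
$L/\log L$. This proves \eqref{eq:main}.

\textsc{Runtime.} Step 1 is one pass over the edges, and Step 2 is one
breadth-first search started from all marked vertices together. Both use only
the edge lengths, and they take $O(n)$ time after the matrix is read.
\end{proof}

\begin{rem}
The smaller exponent in \eqref{eq:main} comes from the choice of $k$, and is
not a merit of the pruning rule. Indeed, taking $k$ of order $\sqrt L$ in the
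estimates of \cite[Section~5.2]{BMMS24} would give size $\exp(O_d(\sqrt L))$
for their embedded algorithm. The advantages of pruning by length are the
shorter proof and the fact that positions are not needed.
\end{rem}

\section{Conclusion and open questions}\label{sec:open}

The bounds of \cite{BMMS24} rest on three elementary facts: Prim's algorithm
builds the same tree from every starting point, a subarc longer than half an
arc contains its midpoint, and vertices that arrive with long edges are far
apart. Two gaps remain.

\medskip\noindent\textbf{Question 1.}
For fixed $d\ge2$, is the optimal size polynomial in $L$? A version of this
question is asked in \cite{BMMS24}. The proof of Lemma~\ref{lem:lower} uses
only $K+1$ of the $(K+1)!$ orders of the first points, and a stronger lower
bound would have to use many more.

\medskip\noindent\textbf{Question 2.}
Are positions more useful than edge lengths? In particular,
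Algorithm~\ref{alg:1d} uses positions to find the ends of the covered arc. Is
there a metric algorithm of size $O(L/\log L)$ for $d=1$?

\end{document}
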